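\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
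\newcommand{\qt}{\tilde{\mathbf{q}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\zt}{\tilde z}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{State Evolution and Spontaneous Stochasticity of Serial Approximate Message Passing with Hard Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider approximate message passing (AMP) under a serial schedule, in which the $K$ unknowns are decided one at a time and the residual is updated after every decision.
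The setting comprises real i.i.d.\ Gaussian matrices, a positive noise variance, a prior with finite non-zero second moment, a fixed number of sweeps, and a nondecreasing, non-constant denoiser that is Lipschitz between finitely many jumps.
It is first proven that serial AMP with a sliding-window Onsager term follows a state evolution (SE) given by a scalar delay equation.
It is then shown that a single jump makes the algorithm spontaneously stochastic.
A perturbation of the measurements that is independent of the matrix and the signal, and whose root-mean-square size vanishes more slowly than $1/K$, changes a positive fraction of the decisions; within the first sweep, the scale $1/K$ is sharp.
The limiting joint law of such runs is found exactly: they behave as conditionally independent samples around one soft-decision AMP, with a variance that does not depend on the perturbation and is the unique positive solution of a non-Lipschitz delay equation.
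Hence, unlike parallel AMP, the algorithm is not a limit of its smoothed versions, and for bounded denoisers it stays at a positive, explicit distance from all polynomials of degree $o(K^2)$ in the measurements.
\end{abstract}

\section{Introduction}
Approximate message passing (AMP) \cite{dmm} estimates $K$ unknowns from linear measurements by denoising all of them in parallel, and owes much of its success to state evolution (SE), which predicts its performance exactly \cite{bm,bolthausen}.
Ranasinghe, Takahashi and de Abreu \cite{rta} recently proved this prediction for denoisers with jumps, such as hard slicers, once a boundary term is added to the Onsager coefficient; see \cite{lap} for vector AMP.
Their proof rests on a structural fact: after a fixed number of parallel iterations, hard decisions are as close as desired to the output of a Lipschitz iteration.
The crossing bound behind this fact is only of H\"older type, and its exponent deteriorates with every round of decisions.

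Hard-decision receivers are, however, often serial.
In successive interference cancellation (SIC) \cite{patel}, each decision is fed back before the next is taken, so that one pass over the data already contains $K$ rounds.
Serial schedules have also been proposed for message passing \cite{ckz,swamp}, but the analyses that we know of update a fixed fraction of the variables at a time \cite{clo,opamp}, or, for spin-glass dynamics, proceed from a block approximation \cite{dgpz}.
Results for many parallel iterations do not apply either, as they concern Lipschitz denoisers and at most logarithmically many rounds \cite{rv,reeves}, or $\mathcal O(K/\log^4K)$ rounds for particular continuous nonlinearities \cite{lw}.

There is reason to expect that long chains of hard decisions behave differently.
In a mean-field theory of asynchronous threshold neurons with sparse, asymmetric couplings, van Vreeswijk and Sompolinsky \cite{vs} found that the distance between two copies grows at a rate proportional to its square root.
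Such an equation has a non-zero solution that starts from zero.
In turbulent transport, the same mechanism keeps trajectories random when their perturbation is removed \cite{bgk}, an effect known as \emph{spontaneous stochasticity}.
We prove that it occurs in AMP, where the same dense matrix and its transpose are used repeatedly, and we determine its law.

For real i.i.d.\ Gaussian matrices, $\sigma_z^2>0$, a prior with finite non-zero second moment, a fixed number of sweeps and monotone denoisers with finitely many jumps (Assumption~\ref{ass}), our contributions are the following.
\begin{itemize}
\item We formulate a fully serial AMP (Definition~\ref{def:amp}) and prove that it follows a scalar delay equation, with an offline or an online Onsager coefficient (Theorem~\ref{thm:se}). To our knowledge, this is new even for Lipschitz denoisers.
\item If the denoiser has a jump, we show that vanishing perturbations of the noise, independent of the matrix and the signal and of size much larger than $1/K$, all lead to the same non-trivial joint law of the runs (Theorem~\ref{thm:sp}). The separation is driven by a second boundary term, which contains the \emph{squared} jumps. The scale $1/K$ is sharp within the first sweep.
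\item We deduce that the closeness to Lipschitz iterations established in \cite{rta} fails for the serial schedule, and compute the exact error of polynomial approximation for bounded denoisers. Moreover, averaging perturbed runs strictly lowers the mean square error, and reproduces a soft-decision AMP of positive, self-generated smoothing width (Corollary~\ref{cor}).
\end{itemize}

\emph{Notation:} $\norm{\cdot}$ is the Euclidean norm, or the spectral norm of a matrix, and $|\bu|\triangleq\norm{\bu}/\sqrt d$ is the root-mean-square (RMS) norm of a boldface vector $\bu\in\R^d$.
The variables $\zt,\zt_0,\zt_1,\dots$ are standard Gaussian, with density $\varphi$, and independent of each other and of all else.
We write $(u)_+\triangleq\max(u,0)$.
Limits of random variables are in probability unless stated otherwise, and ``w.h.p.'' means with probability tending to one as $K\to\infty$.
Constants $c,C>0$ may change from line to line.

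\section{Serial AMP and State Evolution}\label{sec:model}
We use the model of \cite{rta}, namely $\by=\bH\bx+\bz\in\R^N$ with $K/N\to\alpha\in(0,\infty)$.
The matrix $\bH=[\bh_1,\dots,\bh_K]$ has i.i.d.\ $\cN(0,1/N)$ entries, the $x_k\sim p$ are i.i.d.\ with $E_d\triangleq\E[x_k^2]\in(0,\infty)$, and $\bz\sim\cN(\mathbf 0,\sigma_z^2\bI)$ with $\sigma_z>0$; the three are independent.
The number of sweeps $T\in\mathbb N$ is fixed, and $x$ denotes a sample of $p$.

\begin{assumption}\label{ass}
The denoiser $\eta:\R\to\R$ is nondecreasing and not constant. It has $J\ge0$ jumps, of sizes $\Delta_1,\dots,\Delta_J>0$, at the points of $\cJ=\{\beta_1,\dots,\beta_J\}$, and is $L$-Lipschitz on each interval of $\R\setminus\cJ$.
\end{assumption}

This covers slicers, monotone quantizers with finitely many levels, and hard and soft thresholding.
The difference $|\eta(u)-\eta(u')|$ exceeds $L|u-u'|$ by at most $\sum_d\Delta_d$, and only if $\dist(u,\cJ)\le|u-u'|$.
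This gives the crossing bound of \cite{rta}: for $0<\delta\le1$,
\begin{equation}\label{eq:cross}
(\eta(u)-\eta(u'))^2\le\frac{C(u-u')^2}{\delta^2}+C\,\mathbf 1\{\dist(u,\cJ)\le\delta\}.
\end{equation}

Let $f_\sigma$ be the density of $x+\sigma\zt$.
By Stein's identity with jumps \cite{tibshirani}, the distributional Onsager coefficient of \cite{rta} is
\begin{equation}\label{eq:b}
\bar b(\sigma)\triangleq\frac{\E[\zt\,\eta(x+\sigma\zt)]}{\sigma}=\E[\eta'(x+\sigma\zt)]+\sum_{d=1}^J\Delta_df_\sigma(\beta_d),
\end{equation}
with $\eta'$ the almost-everywhere derivative.
It is positive, and bounded on $[\sigma_z,\infty)$.
For $w\ge0$, we define
\begin{align*}
\eta_w(u)&\triangleq\E[\eta(u+\sqrt w\,\zt)],\qquad \bar b_w(\sigma)\triangleq\bar b\big(\sqrt{\sigma^2+w}\big),\\
\mse_w(\sigma)&\triangleq\E[(\eta_w(x+\sigma\zt)-x)^2],
\end{align*}
so that $\eta_0=\eta$ and $\bar b_w$ is the coefficient \eqref{eq:b} of $\eta_w$.
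Both $\bar b_w(\sigma)$ and $\mse_w(\sigma)$ are jointly continuous for $\sigma>0$.
Differentiating the Gaussian density shows that they are locally Lipschitz in $\sigma$, uniformly for bounded $w$.

\begin{definition}[Serial AMP]\label{def:amp}
Fix a continuous width profile $w:[0,T]\to[0,\infty)$.
Step $j=1,\dots,TK$ treats the unknown $k(j)\in\{1,\dots,K\}$ with $k(j)\equiv j\pmod K$, and computes
\begin{equation}\label{eq:amp}
\begin{aligned}
\br(j)&=\by-\sum_{j'=j-K}^{j-1}\Big[\bh_{k(j')}\hat x_{j'}-\frac{b_{j'}}N\br(j')\Big],\\
\bar x_j&=\hat x_{j-K}+\bh_{k(j)}\tr\br(j),\qquad\hat x_j=\eta_{w(j/K)}(\bar x_j),
\end{aligned}
\end{equation}
where quantities with a non-positive index are zero and the first line also defines $\br(TK+1)$.
The estimate after sweep $t$ is $\xh(t)\triangleq(\hat x_j)_{(t-1)K<j\le tK}$.
A run with $w\equiv0$ is called \emph{hard}.
\end{definition}

We call $\bar x_j$ the cavity.
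The sum in \eqref{eq:amp} changes by two terms per step, so a sweep costs $\mathcal O(NK)$ operations, as does a parallel iteration.
With $w\equiv0$ and $b_j\equiv0$, the first sweep is matched-filter SIC.

In the continuous time $\tau=j/K$, the serial SE is
\begin{multline}\label{eq:se}
\sbar_w^2(\tau)=\sigma_z^2+\alpha E_d(1-\tau)_+\\
+\alpha\int_{(\tau-1)_+}^\tau\mse_{w(\tau')}\big(\sbar_w(\tau')\big)\,d\tau'.
\end{multline}
Its integrand is locally Lipschitz and of linear growth in $\sbar_w^2\ge\sigma_z^2$, so it has a unique continuous solution.
We write $\sbar$ for the solution with $w\equiv0$.
Unless stated otherwise, a run uses one of the two coefficients
\begin{equation}\label{eq:coef}
\begin{aligned}
\text{offline:}\quad b_j&=\bar b_{w(j/K)}\big(\sbar_w(j/K)\big),\\
\text{online:}\quad b_j&=\bar b_{w(j/K)}\big(\max\{|\br(j)|,\sigma_z\}\big).
\end{aligned}
\end{equation}

\section{The Quadratic Boundary Term}\label{sec:boundary}
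The jumps enter the Onsager coefficient \eqref{eq:b} linearly, but they enter the distance between two runs quadratically.
Let $g,g'$ be jointly Gaussian, centred and independent of $x$, with variances $\sigma^2$ and covariance $\sigma^2-v$, where $0\le v\le2\sigma^2$.
Define
\begin{align*}
V(\sigma,v)&\triangleq\tfrac12\E\big[(\eta(x+g)-\eta(x+g'))^2\big],\\
B_2(\sigma)&\triangleq\textstyle\sum_{d=1}^J\Delta_d^2\,f_\sigma(\beta_d).
\end{align*}
We refer to $B_2$ as the \emph{quadratic boundary term}.
Note that
\begin{equation}\label{eq:polar}
\E[(\eta(x+g)-x)(\eta(x+g')-x)]=\mse_0(\sigma)-V(\sigma,v).
\end{equation}

\begin{lemma}\label{lem:V}
Let $\sigma$ range over a compact subset of $(0,\infty)$.
Then $V$ is continuous, and on $[0,\sigma^2]$ the function $V(\sigma,\cdot)$ is nondecreasing and at most $\mse_0(\sigma)$.
If $J=0$, then $V(\sigma,v)\le L^2v$ for all $v$.
If $J\ge1$, then $V(\sigma,\cdot)$ is strictly concave on $[0,\sigma^2]$ and, uniformly in $\sigma$,
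\begin{equation}\label{eq:sqrt}
\lim_{v\downarrow0}V(\sigma,v)/\sqrt v=B_2(\sigma)/\sqrt\pi>0.
\end{equation}
\end{lemma}
\begin{proof}
Continuity follows by dominated convergence, and the bound for $J=0$ from $\E[(g-g')^2]=2v$.
Expanding $\eta(x+\sigma\,\cdot)$ in Hermite polynomials gives
\[
V(\sigma,v)=\textstyle\sum_{d\ge1}c_d(\sigma)\big[1-(1-v/\sigma^2)^d\big],
\]
with $c_d\ge0$ and $\sum_dc_d=\E[\mathrm{Var}(\eta(x+g)\mid x)]\le\mse_0(\sigma)$.

For \eqref{eq:sqrt}, write $g,g'=g_+\pm g_-$, with independent $g_+\sim\cN(0,\sigma^2-v/2)$ and $g_-\sim\cN(0,v/2)$, and split $\eta$ into a Lipschitz function and a step function.
The former contributes $\mathcal O(\sqrt v)$ to the $L^2$ norm of $\eta(x+g)-\eta(x+g')$.
The point $\beta_d$ separates the two inputs when $|x+g_+-\beta_d|<|g_-|$.
Since $f_\sigma(u)$ is bounded and jointly continuous, this has probability $(2+o(1))f_\sigma(\beta_d)\E|g_-|$, where $\E|g_-|=\sqrt{v/\pi}$.
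Two jumps separate the inputs with probability $\mathcal O(v)$.
This proves \eqref{eq:sqrt}, which in turn forces $c_d>0$ for some $d\ge2$, and hence strict concavity.
\end{proof}

We shall see that half the squared RMS distance between the residuals of two hard runs obeys, in the limit,
\begin{equation}\label{eq:v}
v(\tau)=\alpha\int_{(\tau-1)_+}^\tau V\big(\sbar(\tau'),v(\tau')\big)\,d\tau',\qquad0\le\tau\le T.
\end{equation}
A \emph{solution} is a continuous $v$ with $0\le v\le2\sbar^2$ that satisfies \eqref{eq:v}.
The zero function is always one.

\begin{lemma}\label{lem:v}
If $J=0$, then zero is the only solution of \eqref{eq:v}.
If $J\ge1$, then exactly one solution is positive on some interval $(0,\tau_0]$.
It satisfies $0<v\le\sbar^2-\sigma_z^2$ on $(0,T]$, and
\begin{equation}\label{eq:t2}
v(\tau)\sim\frac{\alpha^2B_2(\sbar(0))^2}{4\pi}\,\tau^2\qquad\text{as }\tau\downarrow0.
\end{equation}
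\end{lemma}
\begin{proof}
The case $J=0$ is Gronwall's inequality, so let $J\ge1$.
As long as a solution satisfies $v\le\sbar^2$, Lemma~\ref{lem:V} and \eqref{eq:se} give $v\le\sbar^2-\sigma_z^2$.
By continuity, the latter bound holds throughout.
In this range, $c\sqrt v\le V\le C\sqrt v$.

For existence, note that the right-hand side of \eqref{eq:v} is a monotone map of $\{0\le v\le\sbar^2\}$ into itself.
It sends $\epsilon\tau^2$ to a function that is at least $\alpha c\sqrt\epsilon\,\tau^2/(2T)$, and thus at least $\epsilon\tau^2$ for small $\epsilon$.
The iterates therefore increase to a solution that is positive on $(0,T]$.

Now let $v$ be any solution that is positive on $(0,\tau_0]$.
By \eqref{eq:v}, it cannot have a first zero after $\tau_0$.
On $(0,1)$ we have $(\sqrt v)'=\alpha V(\sbar,v)/(2\sqrt v)$, so \eqref{eq:sqrt} gives \eqref{eq:t2}.
If $\tilde v$ is a second such solution, then $\lambda\triangleq\inf_{(0,T]}v/\tilde v$ is therefore positive.
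Suppose that $\lambda<1$.
The ratio $V(\sbar,\lambda\tilde v)/V(\sbar,\tilde v)$ is continuous and, by strict concavity, larger than $\lambda$ on $(0,T]$, and it tends to $\sqrt\lambda$ at $0$.
It is thus bounded below by some $\lambda'>\lambda$, and \eqref{eq:v} gives $v\ge\lambda'\tilde v$, a contradiction.
Hence $v\ge\tilde v$, and $v=\tilde v$ by symmetry.
\end{proof}

\begin{definition}[Intrinsic variance]
For $J\ge1$, the positive solution in Lemma~\ref{lem:v} is the \emph{intrinsic variance} $v_\star$.
\end{definition}

For instance, if $x$ is uniform on $\{\pm1\}$ and $\eta$ is the sign function, then $\bar b(\sigma)=2\varphi(1/\sigma)/\sigma$ and $B_2=2\bar b$, while $V$ is twice the probability that $x+g$ and $x+g'$ have opposite signs.

\section{State Evolution and Spontaneous Stochasticity}\label{sec:main}
We consider finitely many runs, labelled by $\rho$, on the same $(\bH,\bx)$.
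Run $\rho$ has its own profile $w^\rho$, its own choice in \eqref{eq:coef}, and measurements $\by^\rho=\bH\bx+\bz^\rho$.
Throughout,
\begin{equation}\label{eq:pert}
(\bz,(\bz^\rho)_\rho)\text{ is independent of }(\bH,\bx),\quad|\bz^\rho-\bz|\to0.
\end{equation}
Let $\bC^K(\tau)$ be the matrix with entries $\br^\rho(j)\tr\br^{\rho'}(j)/N$ at $j=\lfloor\tau K\rfloor+1$.

\begin{theorem}\label{thm:se}
Let Assumption~\ref{ass} and \eqref{eq:pert} hold.

(a) For each run, $\sup_{\tau\le T}|C^K_{\rho\rho}(\tau)-\sbar^2_{w^\rho}(\tau)|\to0$.

(b) Every subsequence of $\bC^K$ has a further subsequence that converges in distribution in the uniform norm.
Each limit $\bC$ is continuous and satisfies
\begin{multline}\label{eq:cov}
C_{\rho\rho'}(\tau)=\sigma_z^2+\alpha E_d(1-\tau)_+\\
+\alpha\int_{(\tau-1)_+}^\tau\E\big[q^\rho(\tau')q^{\rho'}(\tau')\big]\,d\tau',
\end{multline}
where $q^\rho(\tau')=\eta_{w^\rho(\tau')}(x+g^\rho)-x$, and the expectation is over independent $x\sim p$ and $(g^\rho)_\rho\sim\cN(\mathbf 0,\bC(\tau'))$.
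Moreover, for $t=1,\dots,T$,
\begin{equation}\label{eq:est}
C^K_{\rho\rho'}(t)-\sigma_z^2-\tfrac\alpha K(\xh^\rho(t)-\bx)\tr(\xh^{\rho'}(t)-\bx)\to0.
\end{equation}

(c) Suppose that $\bC^K$ has a deterministic limit $\bC$, as it does for a single run.
Let $\mu_\tau$ be the law of $(x,(x+g^\rho)_\rho)$, with $(g^\rho)_\rho\sim\cN(\mathbf 0,\bC(\tau))$ independent of $x$.
Then, for $0\le\tau_1<\tau_2\le T$,
\[
\frac1K\sum_{\tau_1K<j\le\tau_2K}\psi\big(x_{k(j)},(\bar x^\rho_j)_\rho\big)\to\int_{\tau_1}^{\tau_2}\!\!\int\psi\,d\mu_\tau\,d\tau
\]
for every Borel $\psi$ of at most quadratic growth whose discontinuities form a null set of $\int_{\tau_1}^{\tau_2}\mu_\tau\,d\tau$.
\end{theorem}

Part (c) gives, in particular, the symbol error rate of a slicer after each sweep.
The statistics of a single run are thus insensitive to the perturbation.
Its decisions are not.

\begin{theorem}\label{thm:sp}
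Let Assumption~\ref{ass} with $J\ge1$ and \eqref{eq:pert} hold.

(a) Take hard runs $\rho=1,\dots,R$ with $K|\bz^\rho-\bz^{\rho'}|\to\infty$ for all $\rho\ne\rho'$, and a soft run $\rho=0$ with $w^0=v_\star$.
Then, uniformly on $[0,T]$,
\begin{equation}\label{eq:law}
C^K_{\rho\rho'}\to\sbar^2-v_\star+v_\star\mathbf 1\{\rho=\rho'\ne0\}.
\end{equation}
Hence Theorem~\ref{thm:se}(c) applies, and under $\mu_\tau$ the cavities are
\[
\bar x^0=x+\sqrt{\sbar^2(\tau)-v_\star(\tau)}\,\zt_0,\quad\bar x^\rho=\bar x^0+\sqrt{v_\star(\tau)}\,\zt_\rho.
\]

(b) Take two hard runs with the same choice in \eqref{eq:coef} and $K|\bz^1-\bz^2|\to0$, and let $\tau<1$.
Then, w.h.p., for all $j\le\tau K$, the cavities $\bar x^1_j$ and $\bar x^2_j$ lie in the same interval of $\R\setminus\cJ$, and $|\br^1(j)-\br^2(j)|\le C|\bz^1-\bz^2|$.
For a slicer, these decisions are therefore identical.
\end{theorem}

Part (a) applies, for example, when a single measurement is shifted by $K^{-0.49}$.
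To state its consequences, let $\bz'_1,\bz'_2,\dots$ be independent copies of $\bz$, and consider
\begin{equation}\label{eq:ou}
\bz^\rho=\sqrt{1-\epsilon_K^2}\,\bz+\epsilon_K\bz'_\rho,\qquad\epsilon_K\to0,\quad K\epsilon_K\to\infty.
\end{equation}
We call an estimator $\bu(\bH,\by)\in\R^K$ \emph{stable} if $|\bu(\bH,\by^1)-\bu(\bH,\by^2)|\to0$ for at least one such sequence $\epsilon_K$.
Every estimator that is $o(K)$-Lipschitz in $\by$ is stable.
So is serial AMP with $w\equiv0$ and any continuous denoiser satisfying Assumption~\ref{ass}, by Theorem~\ref{thm:se}, \eqref{eq:polar} and Lemma~\ref{lem:v} with $J=0$.
This includes the ramps of \cite{rta}, however narrow.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $J\ge1$, let $t\in\{1,\dots,T\}$, and put $d_t\triangleq v_\star(t)/\alpha>0$.

(i) In Theorem~\ref{thm:sp}(a), distinct hard runs satisfy $|\xh^\rho(t)-\xh^{\rho'}(t)|^2\to2d_t$.
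The average $\mathbf m_R$ of the $R$ hard estimates satisfies $|\mathbf m_R-\xh^0(t)|^2\to d_t/R$ and
\[
|\mathbf m_R-\bx|^2\to\frac{\sbar^2(t)-\sigma_z^2}\alpha-\Big(1-\frac1R\Big)d_t.
\]

(ii) For a hard run on $\by$, any stable $\bu$ and any $\delta>0$, we have $|\xh(t)-\bu(\bH,\by)|^2\ge d_t-\delta$ w.h.p.

(iii) Let $\eta$ be bounded, and let $\mathcal P_D$ be the set of $\R^K$-valued polynomials in $\by$ of degree at most $D$ whose coefficients are measurable functions of $(\bH,\bx)$.
If $D\to\infty$ and $D=o(K^2)$, then a hard run on $\by$ satisfies
\[
\inf_{\bu\in\mathcal P_D}\E\,|\xh(t)-\bu|^2\to d_t.
\]
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:est} and \eqref{eq:law}.

For (ii), suppose that the inequality fails with probability at least $\delta'>0$ along a subsequence, and take $R$ hard runs with the noises \eqref{eq:ou}.
Each $(\bH,\bx,\bz^\rho)$ has the law of $(\bH,\bx,\bz)$.
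Hence, with probability at least $\delta'/2$, the inequality fails for $R'\ge\delta'R/2$ of the runs.
Their values of $\bu$ agree asymptotically.
However, $R'$ points at mutual squared distance $2d_t$ have mean squared distance at least $(1-1/R')d_t$ from any point, which is a contradiction for large $R$.

For (iii), let $A_d$ be the expected squared RMS norm of the degree-$d$ Hermite component of $\xh(t)$ in $\bz$, given $(\bH,\bx)$.
The infimum equals $\sum_{d>D}A_d$, and $\sum_dA_d\le C$.
We use the spectral formula for noise sensitivity (cf.\ \cite{bks}).
By (i) and bounded convergence, for every sequence as in \eqref{eq:ou},
\[
\textstyle\sum_d\big[1-(1-\epsilon_K^2)^d\big]A_d=\tfrac12\E|\xh^1(t)-\xh^2(t)|^2\to d_t.
\]
With $\epsilon_K^2=1/(K\sqrt D)$, the bracket vanishes uniformly for $d\le D$, which gives the lower bound.
With $\epsilon_K^2=1/\sqrt D$, it tends to one uniformly for $d>D$, which gives the upper bound.
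\end{proof}

\begin{remark}[Relation to parallel AMP]
The serial and the parallel SE have the same fixed points.
Suppose that $\mse_0$ is strictly increasing and $\mse_0(\sbar(0))<E_d$.
Differentiating \eqref{eq:se} then shows that $\sbar$ is strictly decreasing, so that $\sbar^2(t)<\sigma_z^2+\alpha\,\mse_0(\sbar(t-1))$, and $t$ sweeps outperform $t$ parallel iterations.
Yet parallel AMP approaches its ramped version as the ramps shrink \cite[Thm.~1]{rta}, whereas by Corollary~\ref{cor}(ii) serial AMP does not.
Theorem~\ref{thm:se} can therefore not be obtained by that transfer.
The soft run, whose denoiser averages $\eta$ over a self-consistent variance, resembles approximate survey propagation \cite{asp} at zero Parisi parameter.
\end{remark}

\begin{remark}[Scope]
The separation does not require the Onsager term.
Lemma~\ref{lem:ignite} below allows $b_j\equiv0$, and shows that the same perturbations change a positive fraction of the decisions of classical SIC, although we claim no exact law in that case.
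Theorem~\ref{thm:sp}(b) concerns only the first sweep, and perturbations of exact order $1/K$ are not treated.
\end{remark}

\section{Proof of Theorem~\ref{thm:se}}\label{sec:proof1}
We group the columns into blocks and reveal the Gram matrix of every block in advance.
What remains of a block is a Haar isometry, and the serial algorithm can be executed \emph{exactly} with a bounded number of queries to it.
The queries leave fresh Gaussian noise in the cavities, which smooths the jumps, so that deviations from SE propagate linearly.
Conditioning on queries goes back to \cite{bolthausen,bm}, and to \cite{vamp,lu} for Haar matrices, while the splitting into a Gaussian part and a remainder is in the spirit of \cite{lw}.

Fix a large even $n$ and put $\kappa\triangleq\alpha/n$.
\emph{Visit} $i$, for $0\le i<Tn$, consists of the steps
\[
\cI_i\triangleq\{j:\lfloor iK/n\rfloor<j\le\lfloor(i+1)K/n\rfloor\}.
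\]
Visits $i$ and $i-n$ treat the same \emph{block}.
Its columns and unknowns are $\bH_i$ and $\bx_i$, and its size $m$ satisfies $m/N\to\kappa$.
We omit the run label when only one run is concerned, and set
\begin{gather*}
\br_i\triangleq\br(\lfloor iK/n\rfloor+1),\qquad\bo_i\triangleq\tfrac1N\textstyle\sum_{j\in\cI_i}b_j\br(j),\\
\bg_i\triangleq(\bar x_j-x_{k(j)})_{j\in\cI_i},\qquad\bq_i\triangleq(\hat x_j-x_{k(j)})_{j\in\cI_i},
\end{gather*}
with $\bq_i\triangleq-\bx_i$ and $\bo_i\triangleq\mathbf 0$ for $-n\le i<0$.
Write $\bH_i=\bU_i\bS_i$ with $\bS_i\triangleq(\bH_i\tr\bH_i)^{1/2}$, and let $\qt_i\triangleq\bS_i\bq_i$.
By \eqref{eq:amp}, for $0\le i\le Tn$,
\begin{equation}\label{eq:ri}
\br_i=\bz^\rho-\sum_{l=i-n}^{i-1}(\bU_l\qt_l-\bo_l).
\end{equation}

In this section, inequalities hold w.h.p.\ for each fixed large $n$, and constants depend on neither $n$ nor $K$.
The symbol $o(1)$ denotes a quantity that vanishes as $K\to\infty$ at fixed $n$, in RMS norm if it is a vector.
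The symbol $\varepsilon_n$ denotes a deterministic quantity that vanishes as $n\to\infty$.
A family $(\bu_i)$ is \emph{bounded on average} if $\kappa\sum_i|\bu_i|^2\le C$, and \emph{negligible} if $\kappa\sum_i|\bu_i|^2\le\varepsilon_n$.
We write $\simeq$ for equality up to a negligible family, and $e_i$ for a negligible family of non-negative scalars.

\begin{lemma}[A priori bounds]\label{lem:apriori}
We have $\max_j|\br(j)|\le C$, and the families $(\bg_i)$ and $(\bq_i)$ are bounded on average.
Furthermore,
\begin{gather}
\qt_i\simeq\bq_i,\qquad\bg_i\simeq\bU_i\tr\br_i+\qt_{i-n},\label{eq:gi}\\
\max_{j\in\cI_i}|\br(j)-\br_i|\le C\sqrt\kappa\,(1+|\bq_i|+|\bq_{i-n}|).\label{eq:osc}
\end{gather}
\end{lemma}
\begin{proof}
The singular values of any fixed $d\le N$ columns of $\bH$ lie within $\sqrt{d/N}+u$ of $1$, except with probability $2e^{-Nu^2/2}$ \cite[Thm.~II.13]{ds}.
By a union bound, for all sets $\cI$ of at most $N$ consecutive columns,
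\[
\norm{\bH_\cI\tr\bH_\cI-\bI}\le C\sqrt{(\#\cI+\log K)/N}.
\]
In particular, $\norm{\bH}\le C$ and $\norm{\bS_i-\bI}\le C\sqrt\kappa$.
Now halve a block repeatedly.
This writes the strictly lower triangular part of $\bH_i\tr\bH_i$ as a sum of $\mathcal O(\log K)$ block-diagonal matrices.
The one at level $d$ consists of off-diagonal corners of matrices $\bH_\cI\tr\bH_\cI-\bI$ with $\#\cI\le\lceil2^{-d}m\rceil$.
Summing over $d$, the triangular part has norm at most $C\sqrt\kappa$.

By \eqref{eq:amp},
\begin{multline}\label{eq:incr}
\br(j+1)=\br(j)-\bh_{k(j)}(\hat x_j-\hat x_{j-K})\\
+\tfrac1N\big[b_j\br(j)-b_{j-K}\br(j-K)\big].
\end{multline}
Let $M_i$ be the maximum of $\norm{\br(j)}$ over $j\le1+\max\cI_i$, with $M_{-1}\triangleq\norm{\br(1)}$.
Within visit $i$, the second term of \eqref{eq:incr} affects the cavities through the triangular matrix above.
Each of the $m$ copies of the last term has norm at most $CM_i/N$.
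Therefore
\begin{align*}
\norm{\bg_i-\bq_{i-n}-\bH_i\tr\br_i}&\le C\sqrt\kappa\norm{\bq_i-\bq_{i-n}}+C\kappa M_i,\\
\max_{j\in\cI_i}\norm{\br(j+1)-\br_i}&\le C\norm{\bq_i-\bq_{i-n}}+C\kappa M_i.
\end{align*}
Also, $\norm{\bq_i}\le C(\sqrt K+\norm{\bg_i})$ by linear growth.
For one sufficiently large value $n=n_0$, these inequalities give
\[
\norm{\bg_i}+\norm{\bq_i}+M_i\le C(\sqrt K+\norm{\bq_{i-n}}+M_{i-1}).
\]
Iterating $Tn_0$ times yields $\max_j\norm{\br(j)}^2\le CK$ and $\sum_j(\bar x_j^2+\hat x_j^2)\le CK$, and these two bounds do not involve $n$.
For general $n$, the same inequalities and $\norm{\bS_i-\bI}\le C\sqrt\kappa$ now give \eqref{eq:gi} and \eqref{eq:osc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]\mbox{}

\emph{Step 1 (Exact execution by queries):}
We start by revealing $\bx$, $\bz$, all $\bz^\rho$ and all $\bS_i$.
By left rotational invariance, the $n$ matrices $\bU_i$ are then independent uniform isometries from $\R^m$ into $\R^N$.
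A \emph{right query} reveals $\bU_i\bu$, and a \emph{left query} reveals $\bU_i\tr\bu$, for a known vector $\bu$.
One initial right query per block, at $\bS_i\bx_i$, reveals all $\br_0^\rho=\by^\rho$.

By induction on \eqref{eq:incr}, each residual computed during visit $i$, including $\br_{i+1}$, equals a linear combination of $\br_i,\br_{i-n},\dots$ plus a vector $\bH_i\bu$.
The coefficients and $\bu$ are functions of the earlier $\hat x_j$ and $b_j$.
Once $\bU_i\tr\br_i,\bU_i\tr\br_{i-n},\dots$ are known, all of $\bar x_j$, $\hat x_j$, $\norm{\br(j)}$ and $b_j$ for $j\in\cI_i$ can thus be computed in turn from $\bS_i$.
Two right queries per run then reveal $\br_{i+1}$ and $\bU_i\qt_i$.

For each block we maintain known subspaces $\cQ\subset\R^m$ and $\cL\subset\R^N$, initially trivial, with two properties.
First, $\bU$ is known on $\cQ$ and maps it into $\cL$.
Second, given the past, $\bU$ restricted to $\cQ^\perp$ is a uniform isometry into $\cL^\perp$, independently across blocks.
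The $s$th query to the block is performed as follows.
\begin{itemize}
\item For a right query at $\bu$, choose a unit vector $\be_s\perp\cQ$ with $\bu\in\cQ+\R\be_s$.
Reveal $\bpsi_s\triangleq\bU\be_s$, which is uniform on the unit sphere of $\cL^\perp$, and put $\theta_s\triangleq0$.
\item For a left query at $\bu$, choose a unit vector $\bff_s\perp\cL$ with $\bu\in\cL+\R\bff_s$.
Reveal $\bU\tr\bff_s=\sqrt{\theta_s}\,\be_s$.
Here $\be_s$ is uniform on the unit sphere of $\cQ^\perp$, and $\theta_s$ is beta distributed with $\theta_s\to\kappa$.
Reveal also $\bU\be_s=\sqrt{\theta_s}\,\bff_s+\sqrt{1-\theta_s}\,\bpsi_s$, where $\bpsi_s$ is uniform on the unit sphere of $(\cL+\R\bff_s)^\perp$.
\end{itemize}
We then add $\be_s$ to $\cQ$, and add $\bpsi_s$ and, for a left query, $\bff_s$ to $\cL$.
Both properties persist, by invariance under the rotations that fix the new $\cL$ pointwise.

The $\be_s$ of a block are orthonormal, and so are its $\bff_s$ and $\bpsi_s$ taken together.
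Summing over all queries ever made to the block of visit $i$, define
\[
\bF_i\triangleq\sum_{s\text{ left}}\sqrt{\theta_s}\,\bff_s\be_s\tr,\qquad\bW_i\triangleq\sum_s\sqrt{1-\theta_s}\,\bpsi_s\be_s\tr.
\]
Then $\bU_i=\bF_i+\bW_i$ on $\cQ$, and $\bU_i\tr=\bF_i\tr+\bW_i\tr$ on $\cL$.
Since the number of queries is bounded, we also have the following.
\begin{itemize}
\item[(P1)] Each $\bpsi_s$ is asymptotically orthogonal to any unit vector known before it is drawn.
Thus the $\bpsi_s$ of all blocks and $\bz/\norm{\bz}$ are asymptotically orthonormal.
\item[(P2)] For a left query, on an enlarged probability space, $\sqrt m\,\be_s=\bphi_s+o(1)$, where $\bphi_s\sim\cN(\mathbf 0,\bI_m)$ is independent of the past.
\end{itemize}

Let $\mathcal F_i$ be the information available before visit $i$.
At that time we choose orthonormal vectors $\bff_s'\perp\cL$, one per run, which together with $\cL$ span a space containing all $\br^\rho_i$.
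The left queries of the visit are made at these vectors.
By (P1), $\norm{\bff_s-\bff'_s}\to0$.

\emph{Step 2 (Gaussian part and remainder):}
Let $\bPhi_i$ have the columns $\bphi_s$, and let $\ba_i$ have the entries $\bff_s\tr\br_i/\sqrt N$, where $s$ ranges over the left queries to the block up to and including visit $i$.
Put
\[
\bxi_i\triangleq\bW_i\tr\br_i+\qt_{i-n}.
\]
We modify these definitions by using $\bff'_s$ for the entries of $\ba_i$ that belong to visit $i$, and by dropping from $\bxi_i$ the terms of $\bW_i$ created at visit $i$ or later.
By (P1), this changes $\ba_i$ and $\bxi_i$ by $o(1)$, and it makes them $\mathcal F_i$-measurable.
The entries of $\ba_i$ that belong to visit $i$ have squared norm
\[
\nu_i\triangleq\dist(\br_i,\cL)^2/N,
\]
with $\cL$ taken before the visit.
We call $\nu_i$ the \emph{fresh variance}.

By (P2), $\bF_i\tr\br_i=\bPhi_i\ba_i+o(1)$, and $|\bPhi_i\ba_i|\le C$.
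Together with \eqref{eq:gi}, this gives the first of the relations
\begin{equation}\label{eq:dec}
\bg_i\simeq\bPhi_i\ba_i+\bxi_i,\qquad\br_i\simeq\sqrt N\textstyle\sum_sa_{i,s}\bff_s,
\end{equation}
and shows that $\bxi_i$ and $\bW_i\tr\br_i$ are bounded on average.
The second relation follows, because the rest of $\br_i$ lies in the span of the $\bpsi_s$ of the block and has RMS norm at most $C\sqrt\kappa\,|\bW_i\tr\br_i|+o(1)$.

Define $\bze_l$ by $\kappa\bze_l\triangleq\bF_l\qt_l-\bo_l$.
It vanishes for $l<0$, since $\qt_l$ is then parallel to $\be_1$.
Equation~\eqref{eq:ri} becomes
\begin{equation}\label{eq:rdec}
\br_i=\bz-\sum_{l=i-n}^{i-1}\bW_l\qt_l-\kappa\sum_{l=i-n}^{i-1}\bze_l+o(1).
\end{equation}
Each block occurs exactly once in these sums.
By (P1), $\norm{\bW_l\tr\bW_{l'}}\to0$ for different blocks, and $\bW_l\tr\bz=o(1)$.
Moreover, $\bW_l\tr\bW_l=\bI+\mathcal O(\kappa)$ on $\cQ$.
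With $Z_i\triangleq\kappa\sum_{l<i}|\bze_l|$, it follows that
\begin{equation}\label{eq:gram}
\begin{split}
\frac{(\br_i^\rho)\tr\br_i^{\rho'}}N={}&\sigma_z^2+\frac1N\sum_{l=i-n}^{i-1}(\bq_l^\rho)\tr\bq_l^{\rho'}\\
&+\mathcal O(Z^\rho_i+Z^{\rho'}_i+\varepsilon_n).
\end{split}
\end{equation}

Similarly, multiplying \eqref{eq:rdec} by $\bW_i\tr$ gives
\[
\bxi_i\simeq-\kappa\textstyle\sum_{l=i-n}^{i-1}\bW_i\tr\bze_l.
\]
Every block is visited $T$ times, so (P1) implies $\sum_i\norm{\bW_i\tr\bu}^2\le2T\norm{\bu}^2$ simultaneously for all $\bu$.
Minkowski's inequality over $l$ and $\kappa/m\sim1/N$ therefore yield
\begin{equation}\label{eq:xi}
\Big(\kappa\sum_{0\le l<i}|\bxi_l|^2\Big)^{1/2}\le CZ_i+\varepsilon_n.
\end{equation}

\emph{Step 3 (One visit):}
Put $w_i\triangleq w(i/n)$, $\sbar_i\triangleq\sbar_w(i/n)$ and $\bar b_i\triangleq\bar b_{w_i}(\sbar_i)$, and define the errors
\[
Y_i\triangleq\big||\br_i|-\sbar_i\big|,\qquad u_i\triangleq|\bxi_i|+Y_i.
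\]
Let $b_{\min}\triangleq\min_\tau\bar b_{w(\tau)}(\sbar_w(\tau))>0$, and set
\[
c_0\triangleq\min\{1,\alpha b_{\min}^2/8\},\qquad\nu_*\triangleq\tfrac12\sigma_z^2c_0^{2T}.
\]
We claim that, for all $i$ with $\nu_i\ge\nu_*$,
\begin{align}
\norm{\tfrac1m\bPhi_i\tr\qt_i-\bar b_i\ba_i}+|\bze_i|&\le Cu_i+e_i,\label{eq:lin}\\
\big||\bq_i|^2-\mse_{w_i}(\sbar_i)\big|&\le C(u_i+u_i^2+e_i+e_i^2).\label{eq:quad}
\end{align}

Let $\bq_i'\triangleq\eta_{w_i}(\bx_i+\bPhi_i\ba_i+\bxi_i)-\bx_i$.
Given $\mathcal F_i$, the entries of the argument are independent Gaussians of variance $\nu_i$.
Each of them, after adding $\sqrt{w_i}\,\zt$, lies within $\delta$ of $\cJ$ with probability at most $C\delta$.
We apply \eqref{eq:cross} under the expectation that defines $\eta_w$, and use \eqref{eq:dec} and the uniform continuity of $\sqrt w$.
This gives $|\bq_i-\bq_i'|^2\le e_i^2/\delta^2+C\delta$.
Letting $\delta$ vanish slowly enough with $n$, we obtain $\qt_i\simeq\bq_i\simeq\bq_i'$ on the visits considered.

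Given $\mathcal F_i$, the statistics $\frac1m\bPhi_i\tr\bq_i'$ and $|\bq_i'|^2$ are averages of independent terms.
Their conditional variances are $o(1)$, because $|\eta_w(u)-\eta_w(u')|\le C(1+|u-u'|)$.
To compute their conditional means, let $\omega_k$ be the $k$th entry of $\bx_i+\bPhi_i\ba_i$ without the contribution of the new columns.
Then:
\begin{itemize}
\item an old column $\bphi_s$ gives the average over $k$ of $\phi_{s,k}[\eta_{w_i+\nu_i}(\omega_k+\xi_{i,k})-x_{i,k}]$;
\item a new column gives $a_{i,s}$ times the average of $\eta'_{w_i+\nu_i}(\omega_k+\xi_{i,k})$;
\item $|\bq_i'|^2$ gives the average of $G(x_{i,k},\omega_k+\xi_{i,k})$, where $G(x,\omega)\triangleq\E_{\zt}[(\eta_{w_i}(\omega+\sqrt{\nu_i}\,\zt)-x)^2]$.
\end{itemize}
Since $\nu_*\le\nu_i\le C$, the first two derivatives of $\eta_{w_i+\nu_i}$ are bounded, and $|\partial_\omega G|\le C(1+|x|+|\omega|)$.
Deleting $\bxi_i$ thus changes the mean of the first statistic by at most $C|\bxi_i|$, and that of the second by at most $C(|\bxi_i|+|\bxi_i|^2)$.

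After this deletion, the means are averages over the i.i.d.\ rows of $(\bx_i,\bPhi_i)$.
The functions averaged are dominated and depend continuously on $\ba_i$, which lies in a compact set.
By the uniform law of large numbers, the means are $\bar b_{w_i}(\norm{\ba_i})\ba_i+o(1)$ and $\mse_{w_i}(\norm{\ba_i})+o(1)$.
By \eqref{eq:dec}, $\norm{\ba_i}$ differs from $\sbar_i$ by at most $Y_i+e_i$.
This proves \eqref{eq:quad} and the bound on the first term of \eqref{eq:lin}.

Finally, (P2) gives
\[
\kappa^{-1}\bF_i\qt_i=\sqrt N\textstyle\sum_s(\tfrac1m\bPhi_i\tr\qt_i)_s\,\bff_s+o(1),
\]
which by \eqref{eq:dec} is within $Cu_i+e_i$ of $\bar b_i\br_i$.
For either choice in \eqref{eq:coef}, the bound \eqref{eq:osc} shows that $\kappa^{-1}\bo_i$ is within $CY_i+e_i$ of $\bar b_i\br_i$.
This is the Onsager cancellation, and it completes the proof of \eqref{eq:lin}.

\emph{Step 4 (Propagation of errors):}
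Let $\cE_i\triangleq(\kappa\sum_{0\le l<i}u_l^2)^{1/2}$, which is at most $C$ by Step~2.
Suppose that $\nu_l\ge\nu_*$ for all $0\le l<I$.
For $i\le I$, \eqref{eq:lin} gives
\[
Z_i\le C\kappa\textstyle\sum_{0\le l<i}u_l+\varepsilon_n.
\]
Inserting \eqref{eq:quad} into \eqref{eq:gram}, using $|\bq_l|^2\to E_d$ for $l<0$, and comparing with a Riemann sum of \eqref{eq:se}, we get
\[
Y_i\le C\cE_i+\varepsilon_n.
\]
Now let $i'\le i\le I$ with $i-i'\le hn$.
We split the sums at $i'$ and apply Cauchy--Schwarz to each part.
The last two displays and \eqref{eq:xi} then give
\[
\cE_i\le C\cE_{i'}+C\sqrt h\,\cE_i+\varepsilon_n.
\]
Fix $h$, independently of $n$, so that $C\sqrt h\le\frac12$.
Iterating at most $2T/h+1$ times from $\cE_0=0$ yields
\begin{equation}\label{eq:small}
\cE_I+Z_I+Y_I\le\varepsilon_n,
\end{equation}
where $\varepsilon_n$ does not depend on $I$.

\emph{Step 5 (Induction on the fresh variance):}
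We show by induction on $I<Tn$ that, for large $n$,
\begin{equation}\label{eq:fresh}
\nu_I\ge\tfrac12\sigma_z^2c_0^{\lfloor2I/n\rfloor}\ge\nu_*.
\end{equation}
The induction hypothesis makes \eqref{eq:small} available at $I$.

If $I<n$, then $\cL=\R\bpsi_1$ is asymptotically orthogonal to $\bz$.
Projecting \eqref{eq:rdec} on $\bz$ gives $\sqrt{\nu_I}\ge\sigma_z-\varepsilon_n$, which suffices.

If $I\ge n$, then $\cL$ was known at the end of visit $I-n$.
By (P1), it is asymptotically orthogonal to the $\bpsi_s$ created by the left queries of the visits $l$ with $I-n<l<I$.
For such a query,
\[
\bpsi_s\tr\bW_l\qt_l/\sqrt N=\sqrt{\kappa(1-\kappa)}\,(\tfrac1m\bPhi_l\tr\qt_l)_s+o(1).
\]
Projecting \eqref{eq:rdec} on all these vectors, and using \eqref{eq:lin} and \eqref{eq:small}, we obtain
\[
\sqrt{\nu_I}\ge\Big(\frac\kappa2\sum_{I-n<l<I}\bar b_l^2\,\nu_l\Big)^{1/2}-\varepsilon_n.
\]
The $n/2$ indices $l\le I-n/2$ in this sum have $\lfloor2l/n\rfloor\le\lfloor2I/n\rfloor-1$.
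By the choice of $c_0$, the expression in parentheses is therefore at least $\sigma_z^2c_0^{\lfloor2I/n\rfloor}$, which is twice the required bound.
This proves \eqref{eq:fresh}, so that \eqref{eq:small} holds for all $I\le Tn$ and all runs.

\emph{Step 6 (The limit):}
By \eqref{eq:small}, the family $(\bxi_i)$ is negligible.
Hence $\bg_i\simeq\bPhi_i\ba_i$ and $|\bq_i|\le C+e_i$, and the right-hand side of \eqref{eq:osc} is at most $\varepsilon_n$, uniformly in $i$.
Together with $Y_i\le\varepsilon_n$, this proves (a) upon letting $n\to\infty$.
Equation~\eqref{eq:gram} at $i=tn$ proves \eqref{eq:est}.

All runs share the matrix $\bPhi_i$, and the rows of $(\bx_i,\bPhi_i)$ are i.i.d.
By \eqref{eq:dec}, the empirical law of the rows of $(\bx_i,(\bg_i^\rho)_\rho)$ is therefore within Wasserstein-2 distance $e_i$ of $p\otimes\cN(\mathbf 0,\bC^K(i/n))$.
If $\bC^K$ has a deterministic limit, averaging over the visits and letting $n\to\infty$ gives Wasserstein-2 convergence of the empirical law in (c).
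This implies weak convergence with uniformly integrable squares, and hence (c).

In general, we apply \eqref{eq:cross} under the optimal coupling.
It shows that $\frac1m(\bq_l^\rho)\tr\bq_l^{\rho'}$ is within $e_l+e_l^2$ of the integrand of \eqref{eq:cov} evaluated at $\bC^K(l/n)$.
That integrand is bounded and uniformly continuous in the covariance and the widths, as long as the variances stay in a compact subset of $(0,\infty)$.
Hence \eqref{eq:gram} and $n\to\infty$ show that $\bC^K$ satisfies \eqref{eq:cov} up to an error that vanishes uniformly in $\tau$.
In particular, $\bC^K$ is uniformly close to a function with bounded values and bounded Lipschitz constant.
Part (b) follows by the Arzel\`a--Ascoli and continuous mapping theorems.
\end{proof}

\section{Proof of Theorem~\ref{thm:sp}}\label{sec:proof2}
Theorem~\ref{thm:se} does not say which solution of \eqref{eq:v} is selected.
This is decided at the level of individual symbols, at the start of the first sweep.

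Consider two hard runs and steps $j\le\tau K$, with $\tau<1$.
Let $\mathcal G_j$ be generated by $\bx$, $\bz^1$, $\bz^2$, $\bH\bx$ and $\bh_1,\dots,\bh_{j-1}$.
It determines $\br^1(j)$, $\br^2(j)$ and $\sum_{k\ge j}x_k\bh_k$.
With $X_j\triangleq\sum_{k\ge j}x_k^2$, the conditional law of $\bh_j$ is
\begin{equation}\label{eq:hj}
\cN\Big(\frac{x_j}{X_j}\sum_{k\ge j}x_k\bh_k,\ \Big(1-\frac{x_j^2}{X_j}\Big)\frac{\bI}N\Big).
\end{equation}
W.h.p., $X_j\ge cK$ for all these $j$ and $\norm{\bH}\le C$, while $\max_kx_k^2/K\to0$.
The mean in \eqref{eq:hj} then has norm at most $C|x_j|/\sqrt N$, and the variance of each entry is at least $1/(2N)$.

Let $\pi_j$ be the squared norm of the projection of $\bh_j$ on a $\mathcal G_j$-measurable plane that contains both residuals.
Then $\pi_j\le C(x_j^2+\chi_j)/N$, where the $\chi_j$ are i.i.d.\ chi-square variables with two degrees of freedom.
Consequently, w.h.p.,
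\begin{equation}\label{eq:good}
\sum_{j\le\tau K}\pi_j\le C\tau,\quad\max_{j\le\tau K}\pi_j\le\tfrac18,\quad\tfrac12\le\norm{\bh_j}^2\le2\ \ \forall j,
\end{equation}
with constants that are uniform over $\tau\le\frac12$.
All the conditional estimates below are used only until one of these w.h.p.\ bounds first fails for the columns revealed so far.

Let $\lambda_j$ minimize $\norm{\br^2(j)-\lambda\br^1(j)}^2$ over $\lambda\in\R$, and let $P_j$ be the minimum.
Then
\begin{equation}\label{eq:reg}
\bar x^2_j=\lambda_j\bar x^1_j+\omega_j,\qquad\omega_j\triangleq\bh_j\tr\big(\br^2(j)-\lambda_j\br^1(j)\big).
\end{equation}
Given $\mathcal G_j$, the variables $\bar x^1_j$ and $\omega_j$ are independent and Gaussian, and the variance of $\omega_j$ lies in $[P_j/(2N),P_j/N]$.
If $\lambda_j>0$, a point $\beta$ lies between the two cavities exactly when $\bar x^1_j$ lies between $\beta$ and $(\beta-\omega_j)/\lambda_j$.

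\begin{lemma}[Avalanche]\label{lem:ignite}
Let Assumption~\ref{ass} with $J\ge1$ and \eqref{eq:pert} hold, and let $K|\bz^1-\bz^2|\to\infty$.
Consider two hard runs whose coefficients $b_j^\rho$ are any uniformly bounded, non-negative measurable functions of $\br^\rho(j)$.
There are $c,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, w.h.p.\ at least $c\tau^2K$ steps $j\le\tau K$ have $|\hat x^1_j-\hat x^2_j|\ge\Delta_1$, and
\[
|\br^1(j)-\br^2(j)|^2\ge c\tau^2\quad\text{at }j=\lfloor\tau K\rfloor+1.
\]
\end{lemma}
\begin{proof}
As long as the residuals have bounded RMS norm, $(\hat x_j^\rho)^2\le C(1+N\pi_j)$.
By \eqref{eq:amp}, \eqref{eq:good} and induction, we thus have $|\br^\rho(j)-\by|\le C\sqrt{\tau_0}$ for $j\le\tau_0K+1$, if $\tau_0$ is small.
Since $|\by|^2\to\sigma_z^2+\alpha E_d$, it follows that $c\le|\br^\rho(j)|\le C$ and $|\lambda_j-1|\le C\sqrt{\tau_0}$.

By \eqref{eq:incr}, $\br^2(j+1)-\lambda_{j+1}\br^1(j+1)=\bu-a\bh_j$, where $a\triangleq\hat x^2_j-\lambda_{j+1}\hat x^1_j$ and
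\[
\bu\triangleq(1+b^2_j/N)\,\br^2(j)-\lambda_{j+1}(1+b^1_j/N)\,\br^1(j),
\]
the superscripts being run labels.
The coefficients are non-negative, so $\norm{\bu}^2\ge P_j$.
Using $2|a\,\bh_j\tr\bu|\le4\pi_j\norm{\bu}^2+a^2/4$ and \eqref{eq:good}, we get
\begin{equation}\label{eq:P}
P_{j+1}\ge(1-4\pi_j)P_j+a^2/4.
\end{equation}

Call step $j$ a \emph{split} if $\beta_1$ lies strictly between the two cavities and $|\bar x^1_j-\beta_1|\le1$.
At a split, $|\hat x^1_j-\hat x^2_j|\ge\Delta_1$ by monotonicity, and $|\hat x^1_j|\le C$.
Hence $|a|\ge\Delta_1/2$ if $\tau_0$ is small.
Let $S_j$ count the splits before step $j$.
Then \eqref{eq:good} and \eqref{eq:P} give
\begin{equation}\label{eq:PS}
P_j\ge c\,(P_1+S_j).
\end{equation}

The vector $\bH\bx$ is isotropic and independent of $(\bz^1,\bz^2)$.
The cosine of the angle between $\bz^2-\bz^1$ and $\by^1$ is therefore at most $\sigma_z/\sqrt{\sigma_z^2+\alpha E_d}+o(1)$ in modulus.
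Thus $P_1\ge c\norm{\bz^1-\bz^2}^2$ w.h.p., and $NP_1\to\infty$.

Choose $x_0$ with $\Pr(|x|\le x_0)>\frac12$, and call step $j$ \emph{regular} if $|x_j|\le x_0$.
At a regular step, the conditional density of $\bar x^1_j$ is at least $c$ on $[\beta_1-1,\beta_1+1]$.
Independently, the interval between $\beta_1$ and $(\beta_1-\omega_j)/\lambda_j$ has length at least $c\sqrt{P_j/N}$ with probability at least $\frac12$, whatever the mean of $\omega_j$.
Since $P_j\le CN$, \eqref{eq:PS} shows that a regular step is a split with conditional probability at least $c\sqrt{(P_1+S_j)/N}$.

The number of regular steps needed for $M\le K$ splits is hence dominated by a sum of independent geometric variables with means at most $C\sqrt{N/(P_1+s)}$, for $0\le s<M$.
The first of them, divided by $K$, vanishes because $NP_1\to\infty$.
The others have total mean at most $C\sqrt{NM}$ and total variance at most $CN\log N$.
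For $M=\lceil c\tau^2K\rceil$ with $c$ small, Chebyshev's inequality shows that the sum is below $\tau K/2$ w.h.p.
As more than $\tau K/2$ of the first $\tau K$ steps are regular w.h.p., at least $M$ splits occur.
The bound on the residuals follows from $\norm{\br^1(j)-\br^2(j)}^2\ge P_j$ and \eqref{eq:PS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]\mbox{}

\emph{Step 1 (Two hard runs):}
Let $\bC$ be any limit in Theorem~\ref{thm:se}(b).
For distinct hard runs, subtracting \eqref{eq:cov} from \eqref{eq:se} and using \eqref{eq:polar} shows that $\sbar^2-C_{\rho\rho'}$ solves \eqref{eq:v}.
This function is the limit of half the squared RMS distance between the residuals.
By Lemma~\ref{lem:ignite} at rational times and continuity, it is almost surely at least $c\tau^2/2$ on $(0,\tau_0]$.
By Lemma~\ref{lem:v}, it equals $v_\star$.

\emph{Step 2 (The soft run):}
For $0\le v<\sigma^2$, conditioning on the common Gaussian component in \eqref{eq:polar} gives
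\[
\mse_v\big(\sqrt{\sigma^2-v}\big)=\mse_0(\sigma)-V(\sigma,v).
\]
Hence $\sbar^2-v_\star$ solves \eqref{eq:se} with $w=v_\star$, and $C_{00}=\sbar^2-v_\star$ by uniqueness.

Next, $\eta_{v_\star}(x+g^0)$ is the conditional mean of $\eta(x+g')$, where $g'\triangleq g^0+\sqrt{v_\star}\,\zt$.
The variable $g'$ has variance $\sbar^2$, and covariance $C_{0\rho}$ with $g^\rho$ for $\rho\ne0$.
By \eqref{eq:polar} and \eqref{eq:cov}, the function $\sbar^2-C_{0\rho}$ therefore solves \eqref{eq:v} as well.
It is positive on $(0,T]$, since $C_{0\rho}\le\sbar\sqrt{\sbar^2-v_\star}$ by Cauchy--Schwarz.
It thus equals $v_\star$.
Every limit is now given by \eqref{eq:law}, which proves (a).

\emph{Step 3 (Below the scale $1/K$):}
Put $\epsilon\triangleq|\bz^1-\bz^2|$ and $D_j\triangleq\norm{\br^1(j)-\br^2(j)}$.
By Theorem~\ref{thm:se}(a), $c\le|\br^\rho(j)|\le C$ w.h.p.
Until the closed interval between the cavities first meets $\cJ$, we have
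\[
|\hat x^1_j-\hat x^2_j|\le L|\bar x^1_j-\bar x^2_j|\le L\sqrt{\pi_j}\,D_j.
\]
The two coefficients $b_j$ differ by at most $CD_j/\sqrt N$.
Expanding the squared norm in \eqref{eq:incr} gives $D_{j+1}\le(1+C\pi_j+C/N)D_j$, so that $D_j\le C\epsilon\sqrt N$ by \eqref{eq:good}.

In \eqref{eq:reg}, we then have $|\lambda_j-1|\le C\epsilon$ and $\E[|\omega_j|\mid\mathcal G_j]\le C(1+|x_j|)\epsilon$, and the conditional density of $\bar x^1_j$ is bounded.
The interval thus meets $\cJ$ at step $j$ with conditional probability at most $C(1+|x_j|)\epsilon$.
W.h.p., these bounds sum to at most $CK\epsilon\to0$, which proves (b).
\end{proof}

\section{Conclusion}
For Gaussian matrices, a fixed number of sweeps and monotone denoisers with finitely many jumps, we proved that fully serial AMP follows a scalar delay equation.
When a jump is present, its error statistics remain deterministic while its individual decisions do not: vanishing independent perturbations above the scale $1/K$ turn the runs into conditionally independent samples around a soft-decision AMP.
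The linear boundary term of \cite{rta} keeps the cavities Gaussian, and the quadratic boundary term sets the rate at which the runs begin to separate.
Perturbations of exact order $1/K$, smaller perturbations after the first sweep, the exact law without the Onsager term, and data-dependent orderings are not addressed here.

\begin{thebibliography}{99}
\bibitem{dmm} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, 2009.
\bibitem{bm} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.
\bibitem{rta} K. R. R. Ranasinghe, T. Takahashi, and G. T. F. de Abreu, ``On the state evolution of approximate message passing with discontinuous denoisers,'' arXiv:2610.08256, 2026.
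\bibitem{lap} S. X. Liu, T. Adhikari, and P. Pandit, ``Precise asymptotics of non-convex M-estimators,'' arXiv:2611.30798, 2026.
\bibitem{patel} P. Patel and J. Holtzman, ``Analysis of a simple successive interference cancellation scheme in a DS/CDMA system,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~12, 1994.
\bibitem{ckz} F. Caltagirone, F. Krzakala, and L. Zdeborov\'a, ``On convergence of approximate message passing,'' arXiv:1401.6384, 2014.
\bibitem{swamp} A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborov\'a, ``Swept approximate message passing for sparse estimation,'' in \emph{Proc. ICML}, 2015.
\bibitem{clo} B. \c{C}akmak, Y. M. Lu, and M. Opper, ``Analysis of random sequential message passing algorithms for approximate inference,'' arXiv:2202.08198, 2022.
\bibitem{opamp} R. Rossetti, B. Nazer, and G. Reeves, ``Linear operator approximate message passing (OpAMP),'' arXiv preprint, 2024.
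\bibitem{dgpz} Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborov\'a, ``Sequential dynamics in Ising spin glasses,'' arXiv preprint, 2025.
\bibitem{rv} C. Rush and R. Venkataramanan, ``Finite sample analysis of approximate message passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{reeves} G. Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' arXiv:2508.10782, 2025.
\bibitem{lw} G. Li and Y. Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923, 2024.
\bibitem{vs} C. van Vreeswijk and H. Sompolinsky, ``Chaotic balanced state in a model of cortical circuits,'' \emph{Neural Comput.}, vol.~10, 1998.
\bibitem{bgk} D. Bernard, K. Gawedzki, and A. Kupiainen, ``Slow modes in passive advection,'' \emph{J. Stat. Phys.}, vol.~90, 1998.
\bibitem{tibshirani} R. J. Tibshirani, ``Degrees of freedom and model search,'' \emph{Statist. Sinica}, vol.~25, 2015.
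\bibitem{bks} I. Benjamini, G. Kalai, and O. Schramm, ``Noise sensitivity of Boolean functions and applications to percolation,'' \emph{Publ. Math. IH\'ES}, vol.~90, 1999.
\bibitem{asp} F. Antenucci, F. Krzakala, P. Urbani, and L. Zdeborov\'a, ``Approximate survey propagation for statistical inference,'' \emph{J. Stat. Mech.}, 2019.
\bibitem{vamp} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{lu} Y. M. Lu, ``Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\end{thebibliography}

\end{document}
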